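# WEAK FEEDBACK CAN DEFEAT EVERY FIXED FULL-RANK INITIALIZATION IN GRADIENT LEARNING FROM HANKEL BLOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Triangular gradient training learns a minimal linear recurrent realization from complete Hankel blocks whenever the initial state matrix is invertible. We determine how much feedback from the downstream losses this guarantee tolerates. For each feedback strength $\varepsilon$, we construct a nonnegative rank-four target on seven words whose entries and condition number are bounded independently of $\varepsilon$. Fix the learning rates, the width, and any compact set of initializations with invertible state. For all sufficiently small $\varepsilon$, the joint flow on this target fails from every point of the set. It recovers the optimal state Gram matrix and every one-symbol block, while its prediction for a two-letter word tends to $-\infty$. In this example $\varepsilon$ is a constant multiple of $\sigma_r^2$, where $\sigma_r$ is the least positive singular value of the base block. Conversely, for targets with bounded blocks and bounded condition number, $\varepsilon\le c\sigma_r^2$ guarantees exact recovery from the whole compact set. A variant defeats fully coupled training from zero auxiliary variables when the learning rates are sufficiently separated. All results concern continuous time, with weight decay a fixed fraction of $\sigma_r^2$.

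## 1 INTRODUCTION

A recurrent model has a state, a decoder, and transitions, and each can be given its own loss. End-to-end training lets the later losses update the earlier parameters. Triangular training removes these updates. Anonymous (2027) proves that triangular training on complete Hankel blocks reaches an exact minimal realization from every full-rank state initialization. The same work restores the missing gradients with a strength $\varepsilon>0$ and finds attracting minima at which the state vanishes. These minima require a decoder variable that opposes the target and grows like $1/\varepsilon$, so the obstruction is interpreted there as one of initialization. Can weak feedback be made safe by choosing the initialization well, or by restarting?

Exact reconstruction from Hankel blocks underlies spectral and local-loss methods for weighted automata (Balle et al., 2012), and gradient descent identifies linear systems under suitable assumptions (Hardt et al., 2018). In self-predictive learning, stopping gradients helps prevent collapse when the regression targets move with the representation (Tian et al., 2021; Tang et al., 2023). Han et al. (2026) show that a joint latent objective can decrease through rescaling while the rollout error stays fixed. In our setting the regression targets are fixed, and every global minimizer predicts all words correctly.

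The closest mechanism is that of Razin & Cohen (2020). In balanced matrix factorization, the determinant of the product keeps its sign. A wrong initial sign, which occurs with probability one half, forces norms to diverge as their loss approaches its infimum. Disconnected model spaces were identified earlier in linear systems theory (Brockett, 1976). In our example the sign is not conserved, and choosing it correctly does not help. Training carries a correctly fitted decoder across the singular matrices and then lowers the loss too far for it to return.

We make three contributions. **First**, we construct bounded targets $f_\varepsilon$ on which sufficiently weak feedback fails throughout any prescribed compact set of full-rank initializations. Padding the model to a larger fixed width does not help, and neither does starting from the exact state and decoder. **Second**, for bounded targets with bounded condition number, we prove convergence throughout the compact set when $\varepsilon\le c\sigma_r^2$. The example shows that this order is optimal. **Third**, for every $\varepsilon\in(0,1]$, we obtain failure from zero auxiliary variables when the decoder is slow and the transitions are slower still.

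## 2 Finite Hankel Blocks and Joint Feedback

We use the model of Anonymous (2027). Matrix norms are Frobenius norms unless marked otherwise. The squared norm of a family of matrices is the sum of their squared norms.

Let $\mathcal A$ be a finite alphabet, and let $f:\mathcal A^*\to\mathbb R$ have a Hankel matrix $(f(uv))_{u,v}$ of finite rank $r\ge1$. Choose prefixes $u_1,\dots,u_m$ and suffixes $v_1,\dots,v_p$, with $u_{i_0}=v_{j_0}=\varnothing$, the empty word. Set
$$H=(f(u_iv_j)),\qquad H_y=(f(u_iyv_j))\quad(y\in\mathcal A).$$
We call these data a *target* if $\operatorname{rank}H=r$. Write $H=P\Sigma Q^\top$ for a compact singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$ in any order on the diagonal.

Fix $\lambda_0\in(0,1)$ throughout; all constants may depend on it. Put
$$\lambda=\lambda_0\sigma_r^2,\qquad \Lambda^2=\Sigma^2-\lambda I,\qquad X_\star=P\Lambda^2P^\top,\qquad \Gamma_\star=P\Lambda^{-2}\Sigma Q^\top .$$

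The parameters are $W,\Omega_y\in\mathbb R^{m\times m}$ and $\Gamma\in\mathbb R^{m\times p}$. They induce the state Gram matrix $X=WW^\top$, the decoder $W^\top\Gamma$, and the transitions $A_y=W^\top\Omega_yW$. The predicted score of a word is
$$\mathsf s_{y_1\cdots y_n}=e_{i_0}^\top WA_{y_1}\cdots A_{y_n}W^\top\Gamma e_{j_0}.$$
For $\varepsilon\in(0,1]$ and rates $\eta_d,\eta_a>0$, define
$$\mathcal J_\varepsilon=\tfrac14\|X-HH^\top\|^2+\tfrac\lambda2\|W\|^2+\tfrac\varepsilon2\|X\Gamma-H\|^2+\tfrac{\varepsilon^2}2\sum_y\|X\Omega_yX\Gamma-H_y\|^2 .$$
The joint flow is
$$\dot W=-\nabla_W\mathcal J_\varepsilon,\qquad \dot\Gamma=-\frac{\eta_d}{\varepsilon}\nabla_\Gamma\mathcal J_\varepsilon,\qquad \dot\Omega_y=-\frac{\eta_a}{\varepsilon^2}\nabla_{\Omega_y}\mathcal J_\varepsilon. \tag{1}$$
It is fully coupled at $\varepsilon=1$, and its vector field extends to the triangular flow at $\varepsilon=0$.

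We use two facts from Anonymous (2027, Lemma 34, Theorem 20, and Proposition 21). The shifted blocks satisfy $H_y=PP^\top H_yQQ^\top$. The set $\mathcal E_0$ of global minimizers is defined by $X=X_\star$, $X\Gamma=H$, and $X\Omega_yX\Gamma=H_y$ for all $y$, and its points predict every word exactly.

**Definition 1 (Admissible initializations).** A set $\mathcal I$ of parameter values is *admissible* if it is compact and $W$ is invertible at each of its points.

For every target, the triangular flow converges to a point of $\mathcal E_0$ from every point of an admissible set (Anonymous, 2027, Theorem 9).

## 3 Failure under Weak Feedback and a Matching Guarantee

### 3.1 A seven-word target

Let $\mathcal A=\{\mathtt a,\mathtt b,\mathtt c,\mathtt x\}$. Given $0<\sigma<1<L$ and $h>0$, let $f_\varepsilon$ vanish outside the following table.

| word | $\mathtt x$ | $\mathtt{xb}$ | $\mathtt{ax}$ | $\mathtt{axb}$ | $\mathtt c$ | $\mathtt{aa}$ | $\mathtt{bb}$ |
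|---|---|---|---|---|---|---|---|
| $f_\varepsilon/h$ | $1$ | $1$ | $1$ | $1/4$ | $\sqrt\varepsilon$ | $L\sqrt\varepsilon$ | $\sigma\sqrt\varepsilon$ |

With prefixes $(\varnothing,\mathtt a,\mathtt c,\mathtt b)$ and suffixes $(\mathtt c,\mathtt a,\varnothing,\mathtt b)$, we have $H=h\sqrt\varepsilon\,\Sigma^\circ$ and $H_{\mathtt x}=hK^\circ$, where
$$\Sigma^\circ=\operatorname{diag}(1,L,1,\sigma),\qquad K^\circ=\begin{pmatrix}0&K_0\\0&0\end{pmatrix},\qquad K_0=\begin{pmatrix}1&1\\1&1/4\end{pmatrix}. \tag{2}$$
The other shifted blocks are $O(\sqrt\varepsilon)$. Every row of the infinite Hankel matrix, except those of $\varnothing$ and $\mathtt a$, is supported on the suffixes $\varnothing$ and $\mathtt b$. Hence $r=4$.

For larger $m$ or $p$, append words of length at least four to the two lists. This pads every block with zeros.

**Theorem 2 (Failure from every admissible initialization).** *There are constants $\sigma,L,h$, depending only on $\lambda_0$, with the following property. Fix $m,p\ge4$, rates $\eta_d,\eta_a>0$, and an admissible set $\mathcal I$. For all sufficiently small $\varepsilon>0$, every trajectory of equation 1 for $f_\varepsilon$ that starts in $\mathcal I$ has the following limits as $t\to\infty$.*

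*(i) $X\to X_\star$, and $X\Omega_yX\Gamma\to H_y$ for every letter $y$.*

*(ii) $X\Gamma$ converges to the best rank-three approximation of $H$.*

*(iii) $\|A_{\mathtt x}\|\to\infty$ and $\mathsf s_{\mathtt{xb}}\to-\infty$, although $f_\varepsilon(\mathtt{xb})=h>0$.*

*The same conclusions hold when training starts from $WW^\top=X_\star$, $\Gamma=\Gamma_\star$, and $\Omega_y=0$.*

The word $\mathtt{xb}$ is an entry of $H_{\mathtt x}$. Its training residual therefore vanishes while its recurrent prediction diverges.

### 3.2 The safe feedback strength

For fixed $\mathcal A,m,p$, let $\mathcal T_\kappa$ be the class of targets with $\sigma_1\le\kappa$, $\sigma_1/\sigma_r\le\kappa$, and $\max_y\|H_y\|\le\kappa$.

**Theorem 3 (Convergence below the threshold).** *Fix $\mathcal A,m,p,\kappa,\eta_d,\eta_a$, and an admissible set $\mathcal I$. There is $c>0$ such that, for every target in $\mathcal T_\kappa$ and every $0<\varepsilon\le c\sigma_r^2$, each trajectory of equation 1 starting in $\mathcal I$ converges to a point of $\mathcal E_0$.*

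**Corollary 4 (Sharpness and random initialization).** *There are $\kappa_0$ and $C$, depending only on $\lambda_0$, such that every $f_\varepsilon$ belongs to $\mathcal T_{\kappa_0}$ and satisfies $\varepsilon=C\sigma_r^2$. For four letters, $m,p\ge4$, and $\kappa\ge\kappa_0$, the order $\sigma_r^2$ in Theorem 3 is thus optimal as $\sigma_r\to0$, even if success is required from only one point of $\mathcal I$.*

*For fixed dimensions and rates, and any fixed initialization law with $\det W\ne0$ almost surely, the probability of failure on $f_\varepsilon$ tends to one as $\varepsilon\to0$.*

Neither restriction in Theorem 2 can simply be dropped. The target must vary with $\varepsilon$, by Theorem 3. Failure cannot hold for all full-rank initializations at once, because $\mathcal E_0$ is locally attracting (Anonymous, 2027, Theorem 22).

## 4 State Formation and the Determinant Barrier

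### 4.1 Normalized dynamics

Choose a scale $s>0$ and define
$$\nu=\frac{\varepsilon}{s^2},\qquad \gamma=\eta_ds^2,\qquad \theta=\eta_as^4,\qquad K_y=\frac{\sqrt\varepsilon}{s}H_y,\qquad \Theta_y=s^2\sqrt\varepsilon\,\Omega_y .$$
Replace $(W,\Gamma,H,\lambda,t)$ by $(W/s,\,s\Gamma,\,H/s,\,\lambda/s^2,\,s^2t)$, and keep the same symbols for these and all derived quantities. Write $\Pi=I-PP^\top$ and
$$R=X\Gamma,\qquad R_y=X\Theta_yR,\qquad E=R-H,\qquad E_y=R_y-K_y,$$
$$F=E+\sum_y\Theta_y^\top XE_y,\qquad S=F\Gamma^\top+\sum_yE_y(\Theta_yR)^\top .$$
Then $\mathcal J_\varepsilon-\min\mathcal J_\varepsilon=s^4J$, where
$$J=V+\nu U,\qquad V=\tfrac14\|X-X_\star\|^2+\tfrac\lambda2\|\Pi W\|^2,\qquad U=\tfrac12\|E\|^2+\tfrac12\sum_y\|E_y\|^2 .$$
Equation 1 becomes
$$\dot W=-\nabla V-\nu(S+S^\top)W,\qquad \dot\Gamma=-\gamma XF,\qquad \dot\Theta_y=-\theta XE_yR^\top, \tag{3}$$
and it satisfies
$$-\dot J=\|\dot W\|^2+\frac\nu\gamma\|\dot\Gamma\|^2+\frac\nu\theta\|\dot\Theta\|^2. \tag{4}$$

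We have $\langle\Gamma,XF\rangle=\langle R,E\rangle+\sum_y\langle R_y,E_y\rangle$ and $\langle\Theta_y,XE_yR^\top\rangle=\langle R_y,E_y\rangle$. Completing squares gives
$$\frac{d}{dt}\|\Gamma\|^2\le\frac\gamma2\big(\|H\|^2+\|K\|^2\big),\qquad \frac{d}{dt}\|\Theta\|^2\le\frac\theta2\|K\|^2. \tag{5}$$
Since $J$ bounds $W$, all solutions are global.

In this section we assume, for some $\rho\ge1$, that
$$\sigma_r(H)\ge1/\rho,\qquad \|H\|^2+\|K\|^2\le\rho^2,\qquad \gamma\le\rho,\qquad \theta\le\rho\gamma. \tag{6}$$

**Lemma 5 (State formation).** *Fix $\rho,\mathcal A,m,p,\eta_d,\eta_a$, an admissible set $\mathcal I$ in the original coordinates, and $v>0$. There are $T,\zeta>0$ such that $\nu s\le\zeta$ implies $V(T)\le v$ for every trajectory starting in $\mathcal I$.*

### 4.2 Inactive directions and the barrier

Extra width could provide a route around the singular matrices. The next lemma controls the extra directions for all time, even if $\Theta$ diverges. For $G\ge1$, call a time $t_1$ *$G$-controlled* if
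$$J/\nu+\|\Gamma\|^2+(\gamma/\theta)\|\Theta\|^2\le G\quad\text{at }t_1 .$$
In the next two statements, $c$ and $C$ depend only on $\rho$ and $\lambda_0$.

**Lemma 6 (Inactive directions).** *If $t_1$ is $G$-controlled and $\nu G^3\le c$, then for all $t\ge t_1$,*
$$\|\Gamma\|^2+\|\Pi\Theta\|^2+\|\Theta\Pi\|^2\le CG,\qquad \|\Theta R\|\le CG .$$
*Moreover, $\int_{t_1}^\infty\|\Pi W\|^2\,dt<\infty$.*

For an $m\times p$ matrix $Y$, write $\bar Y=P^\top YQ$. Define
$$Z_y=P^\top X\Theta_yP,\qquad \mu=\lambda_{\min}\Big(\Sigma^2+\sum_y\bar K_y^\top\bar K_y\Big).$$

**Proposition 7 (Determinant barrier and limiting losses).** *Under the assumptions of Lemma 6, suppose that at some $t_2\ge t_1$,*
$$\sqrt{2J/\nu}+C\sqrt{\nu G^3}<\sqrt\mu .$$
*Then $\det\bar R$ does not vanish for $t\ge t_2$. Moreover, $2J/\nu\to\sum_{i\in I}\sigma_i^2$ for some $I\subseteq\{1,\dots,r\}$.*

The first assertion applies the deficiency-margin argument of Arora et al. (2019) to the stacked blocks. A wrong sign forces only $2U\ge\sigma_r^2$, whereas the barrier lies near $2U=\mu$, which can be much higher.

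## 5 Orientation Reversal

When the transitions are slow, the decoder stays near its least-squares optimum. For a positive diagonal $r\times r$ matrix $\Sigma$ and an $r\times r$ matrix $K^\circ$, define
$$\Phi(Z)=\min_{R}\ \tfrac12\|R-\Sigma\|^2+\tfrac12\|ZR-K^\circ\|^2 .$$
The minimizer is $\mathcal R(Z)=(I+Z^\top Z)^{-1}(\Sigma+Z^\top K^\circ)$. The *reduced flow* is
$$\dot Z=-\Lambda^4\nabla\Phi(Z)=\Lambda^4\big(K^\circ-Z\mathcal R(Z)\big)\mathcal R(Z)^\top,\qquad Z(0)=0. \tag{7}$$
It starts with the exact decoder block $\mathcal R(0)=\Sigma$.

**Definition 8 (Reversing pair).** Suppose that the last diagonal entry of $\Sigma$ is strictly smallest. The pair $(\Sigma,K^\circ)$ is *reversing* if equation 7 reaches a point where
$$\det\mathcal R(Z)<0,\qquad 2\Phi(Z)<\min\big\{\lambda_{\min}(\Sigma^2+K^{\circ\top}K^\circ),\ \sigma_{r-1}^2\big\}.$$

Both inequalities persist. Indeed, $\Phi$ decreases, and the second inequality forces the stack of $\mathcal R$ and $Z\mathcal R$ to have rank $r$.

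**Proposition 9 (Existence of a reversing pair).** *There are $0<\sigma<1<L$ for which the pair in equation 2 is reversing.*

The two rows of $K_0$ are learned at different speeds. The fast row $(1,1/4)$ first recruits the weak decoder direction. The slow row $(1,1)$ then turns the strong decoder direction past $(1,1/4)$. The recruited coefficient keeps its sign during this crossing, so the two decoder directions reverse their orientation.

**Proposition 10 (Capture by the joint flow).** *For a reversing pair $(\Sigma,K^\circ)$ and $G\ge1$, there is $\delta>0$, independent of $m$ and $p$, with the following property. Suppose that $\bar H=\Sigma$, $\bar K_{\mathtt x}=K^\circ$, and*
$$\sum_{y\ne\mathtt x}\|K_y\|^2\le\delta,\qquad \nu\le\delta,\qquad \gamma\le1,\qquad \theta\le\delta\gamma .$$
*Then every trajectory of equation 3 with a $G$-controlled time satisfies*
$$V\to0,\qquad E_y\to0\ \text{ for all }y,\qquad R\to P(\Sigma-\sigma_re_re_r^\top)Q^\top .$$
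*Moreover, $\det\bar R$ tends to zero from below, $\|A_{\mathtt x}\|\to\infty$, and*
$$(\det\bar R)\,Z_{\mathtt x}\to\sigma_1\cdots\sigma_{r-1}\,K^\circ e_re_r^\top\ne0. \tag{8}$$

## 6 Fully Coupled Extension

One might try to imitate triangular training by keeping all gradients and making each level much slower than the preceding one. This also fails.

**Theorem 11 (Failure with separated learning rates).** *For every $\varepsilon\in(0,1]$, there is a rank-five target on five letters, with $m=p=5$, that has the following property. For every compact $\mathcal W\subset\mathrm{GL}(5)$, there is $c>0$ such that, if $\eta_d\le c$ and $\eta_a\le c\eta_d$, every trajectory of equation 1 with $W(0)\in\mathcal W$, $\Gamma(0)=0$, and $\Omega_y(0)=0$ has $\|A_{\mathtt x}\|\to\infty$. Its base block $X\Gamma$ converges to a matrix of rank four.*

## 7 Limitations

The examples are worst-case constructions with very large constants. In Theorem 2, one shifted block exceeds the base block by a factor of order $\varepsilon^{-1/2}$. We do not determine the threshold when all blocks have comparable size, or its dependence on $\kappa$. Theorem 11 does not cover equal learning rates. Discrete updates, stochastic gradients, and weight decay on the auxiliary variables are outside the analysis.

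## AI USE STATEMENT

An AI system produced the results and the text.

## REPRODUCIBILITY STATEMENT

Appendices A–C contain the proofs. No numerical experiments were run, and no argument relies on one.

## A Proofs for State Formation and the Determinant Barrier

Write $M=HH^\top-\lambda I=X_\star-\lambda\Pi$ and $w=\|\Pi W\|^2$. Then $\nabla V=(X-M)W$.

**Lemma 12 (Local state descent).** *There are $v_0,c,C>0$, depending only on $\rho$ and $\lambda_0$, such that $V\le v_0$ implies*
$$\|X\|\le C,\qquad P^\top XP\succeq cI,\qquad \|\nabla V\|^2\ge cV,\qquad \dot V\le-cV+C\nu^2\|S\|^2 .$$

*Proof.* The first two bounds follow from $\|X-X_\star\|^2\le4V$. Write $P^\top W=(P^\top XP)^{1/2}O$ with $OO^\top=I$, and set $D=W-P\Lambda O$. Then
$$\|D\|^2=w+\|(P^\top XP)^{1/2}-\Lambda\|^2\le CV .$$
Since $DW^\top+WD^\top=X-X_\star+DD^\top$, for small $v_0$ we have
$$\langle\nabla V,D\rangle=2V+\tfrac12\langle X-X_\star,DD^\top\rangle\ge V .$$
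Cauchy–Schwarz gives the third bound. Equation 3 and Young's inequality give the fourth. □

*Proof of Lemma 5.* We perturb the Riccati representation of the state flow (Tarmoun et al., 2021). By equation 6, $s$ is bounded. Equation 5 and the normalization of the initial values give
$$\|\Gamma(t)\|^2\le C\gamma(1+t),\qquad \|\Theta(t)\|^2\le C\theta(\varepsilon+\|K\|^2t). \tag{9}$$
Let $x=\|X\|_{\mathrm{op}}$. The original objective is uniformly bounded on $\mathcal I$ and decreases, so $s^2x\le C$.

Fix $T\ge1$. On $[0,T]$ we have $\|\Gamma\|\le C_Ts$ and $\|\Theta\|\le C_Ts^2$. Hence $\|X\Theta\|\le C_T$ and $\|\Theta R\|\le C_Ts$, while $E$, $E_y$, and $F$ have norm at most $C_T(1+sx)$. The matrix $\Delta=-\nu(S+S^\top)$ therefore satisfies $\|\Delta\|\le C_T\zeta(1+sx)$, and
$$\dot X=(M+\Delta)X+X(M+\Delta)-2X^2 .$$
For small $\zeta$, the upper right derivative of $x$ is at most $x(C-x)$. Thus $x\le C+1/t$. Since $sx\le C\sqrt x$, it follows that $\int_0^T\|\Delta\|\,dt\le C_T\zeta$.

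The equation $\dot W=(M+\Delta-X)W$ preserves invertibility. The inverse $Y=X^{-1}$ satisfies $0\prec Y(0)\preceq CI$ and
$$\dot Y=2I-(M+\Delta)Y-Y(M+\Delta).$$
Let $Y^0$ solve this equation with $\Delta=0$ and the same initial value. Gronwall's inequality gives $\|Y(T)-Y^0(T)\|\le C_T\zeta$. The explicit solution gives
$$M^{-1}(I-e^{-2MT})\preceq Y^0(T)\preceq M^{-1}(I-e^{-2MT})+Ce^{-2MT}. \tag{10}$$
The eigenvalues of $M$ are bounded and bounded away from zero. The inverses of both sides of equation 10 thus tend to $X_\star$ uniformly as $T\to\infty$. So does $X^0(T)=Y^0(T)^{-1}$.

Finally, $X-X^0=X(Y^0-Y)X^0$ has norm at most $C_T\zeta$ at time $T$. Choose $T$ large and then $\zeta$ small. □

*Proof of Lemma 6.* For $t\ge t_1$, we have $V\le\nu G$ and $U\le G$. Lemma 12 applies, and $R$ and the residuals have norm at most $C\sqrt G$. Define
$$N=\frac\nu\gamma\|\Pi\Gamma\|^2+\frac\nu\theta\big(\|\Pi\Theta\|^2+\|\Theta\Pi\|^2\big).$$

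We first derive a balance inequality, in the manner of Du et al. (2018). With $g=e^{a\Pi}$, consider the variation
$$(W,\Gamma,\Theta_y)\mapsto(gW,\ g^{-1}\Gamma,\ g^{-1}\Theta_yg^{-1}).$$
It sends $R$ to $gR$ and $R_y$ to $gR_y$. Since $\Pi H=\Pi K_y=0$, the derivative of $U$ at $a=0$ is nonnegative. The derivative of $V$ is $\|\Pi X\|^2+\lambda w$. By equation 3, the derivative of $J$ is $(\dot N-\dot w)/2$. Hence
$$\dot w\le\dot N-2\lambda w. \tag{11}$$

Next set $B=\Pi XP(P^\top XP)^{-1}P^\top$ and $\chi=\Pi X-BX$. The matrix $\chi=\Pi\chi\Pi$ is a Schur complement, so $0\preceq\chi\preceq\Pi X\Pi$. Thus $\|\chi\|\le w$, and also $\|B\|\le C\sqrt w$. Equation 3 gives
$$\Pi\dot\Gamma=B\dot\Gamma-\gamma\chi F,\qquad \Pi\dot\Theta_y=B\dot\Theta_y-\theta\chi E_yR^\top,\qquad \dot\Theta_y\Pi=\dot\Theta_yB^\top-\theta XE_y\Gamma^\top\chi .$$

At $t_1$, we have $w+N\le C_0\nu G/\gamma$. As long as $N\le3C_0\nu G/\gamma$, the quantities $\Pi\Gamma$, $\Pi\Theta$, and $\Theta\Pi$ have norm at most $C\sqrt G$. Consequently $\|\Pi F\|\le CG$. The last display and equation 4 then yield
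$$\dot N\le C\sqrt{wN(-\dot J)}+C\nu G^{3/2}w\le\tfrac\lambda2w+CN(-\dot J).$$
Together with equation 11, this gives
$$\frac{d}{dt}(w+N)\le-\lambda w+C(w+N)(-\dot J).$$
The integral of $-\dot J$ is at most $\nu G$, which is small. Gronwall's inequality gives $w+N\le2C_0\nu G/\gamma$, so the assumed bound on $N$ holds forever. Integrating the same inequality shows that $w$ is integrable.

For any matrix $Y$ with $m$ rows,
$$P^\top XY=(P^\top XP)P^\top Y+P^\top X\Pi Y. \tag{12}$$
Hence $\|Y\|\le C(\|XY\|+\|\Pi Y\|)$. Taking $Y=\Gamma$ and $Y=\Theta_yR$ proves the remaining bounds. □

*Proof of Proposition 7.* We have $\bar R_y-Z_y\bar R=P^\top X\Theta_y\Pi X\Gamma Q$. Lemma 6 therefore gives
$$\Big(\sum_y\|\bar R_y-Z_y\bar R\|^2\Big)^{1/2}\le CG\sqrt w\le C\sqrt{\nu G^3}. \tag{13}$$
The vertical stack of $\Sigma$ and the $\bar K_y$ has least singular value $\sqrt\mu$. Its distance from the stack of $\bar R$ and the $Z_y\bar R$ is at most $\sqrt{2J/\nu}+C\sqrt{\nu G^3}$. For $t\ge t_2$, the least singular value of the latter stack is thus bounded away from zero. It follows that $\bar R$ is invertible and
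$$\|\bar R^{-1}\|=O(1+\|\Theta\|). \tag{14}$$
From here on, implied constants may depend on the trajectory.

The trajectory may be unbounded, so we use a Cerami-type sequence in place of a limit point. With $\Pi'=I-QQ^\top$, equation 3 gives
$$\frac{d}{dt}\|\Gamma\Pi'\|^2=-2\gamma\Big(\|R\Pi'\|^2+\sum_y\|R_y\Pi'\|^2\Big).$$
Consequently
$$\omega^2=-\dot J+w+\|R\Pi'\|^2+\sum_y\|R_y\Pi'\|^2$$
is integrable. Since $\|\Theta\|^2=O(1+t)$ by equation 5, there are times $t_n\to\infty$ at which $\omega(1+\|\Theta\|)\to0$.

The matrices $\Gamma$, $\Theta_yR$, and $\Pi F$ are bounded, and $\Pi X=O(\omega)$. Hence
$$E=P\bar EQ^\top+O(\omega),\qquad E_y=P\bar E_yQ^\top+O(\omega).$$
Equation 4 gives $XE_yR^\top=O(\omega)$ and $XF=O(\omega)$. Applying equation 12, we obtain
$$\bar E_y\bar R^\top=O(\omega),\qquad \bar E+\sum_yZ_y^\top\bar E_y=O\big(\omega(1+\|\Theta\|)\big).$$

Along $t_n$, the first relation and equation 14 give $E_y\to0$. Multiplying the second on the right by $\bar R^\top$ and using the first gives $\bar E\bar R^\top\to0$. Multiplying it on the left by $\bar R^\top$ gives $\bar R^\top\bar E\to0$, because $Z_y\bar R$ is bounded.

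Also $P^\top F=O(\omega)$, and $\Pi F=\Pi E+\sum_y(\Theta_y\Pi)^\top XE_y\to0$. Thus $S\to0$ along $t_n$. Since $\dot W\to0$ there, Lemma 12 gives $V\to0$.

Pass to a subsequence on which $\bar R$ converges. In the limit,
$$\Sigma^2=\bar R^\top\bar R+\bar E^\top\bar E,$$
and the two summands have orthogonal ranges. Hence $\|\bar E\|^2$ is the sum of a subset of the $\sigma_i^2$. This is the limit of $2J/\nu$ along the subsequence, and $J$ is monotone. □

## B Proofs for Orientation Reversal

*Proof of Proposition 9.* We choose a large $d$, then a small $\delta$, and finally a small $\sigma$. Define $L$ by $L^2-\lambda=\sqrt d\,(1-\lambda)$, where $\lambda=\lambda_0\sigma^2$.

Matrices $Z$ supported on the upper right $2\times2$ block form an invariant set for equation 7. On this set $\mathcal R$ is block diagonal, with upper block $\operatorname{diag}(1,L)$. After rescaling time, it remains to study the planar pair $(\operatorname{diag}(1,\sigma),K_0)$ with $\Lambda^4$ replaced by $\operatorname{diag}(d_1,d_2)=\operatorname{diag}(1,d)$.

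In the planar problem, let $\alpha,\beta$ be the columns of $Z$. Let $k_j$, $\mathbf r_j$, and $g_j$ be the rows of $K_0$, $\mathcal R$, and $K_0-Z\mathcal R$. The normal equations and the flow read
$$\mathbf r_1=e_1+\alpha_1g_1+\alpha_2g_2,\qquad \mathbf r_2=\sigma e_2+\beta_1g_1+\beta_2g_2,$$
$$\dot\alpha_j=d_j\,g_j\cdot\mathbf r_1,\qquad \dot\beta_j=d_j\,g_j\cdot\mathbf r_2. \tag{15}$$
Descent gives $|g_j|\le\|K_0\|<2$. Write $u\wedge v=u_1v_2-u_2v_1$.

Let $M_0$ have rows $e_1,k_1,k_2$. The characteristic polynomial of $M_0^\top M_0$ is $z^2-\frac{65}{16}z+\frac{13}{8}$, so its roots satisfy $0<\mu_-<1<\mu_+<4$. For the pair in equation 2, the minimum in Definition 8 is at least $\mu_-$. It therefore suffices to reach
$$\mathbf r_1\wedge\mathbf r_2<0,\qquad 2\Phi<\mu_-. \tag{16}$$

**Step 1: the trajectory at $\sigma=0$.** Here $\beta\equiv0$. With $u=e_1+\alpha_1k_1+\alpha_2k_2$ and $n=1+|\alpha|^2$, we have $\mathbf r_1=u/n$ and
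$$n^2\dot\alpha_j/d_j=n\,k_j\cdot u-\alpha_j|u|^2,\qquad 2\Phi=\mu_-+\mu_+-|u|^2/n .$$

The box $[0,2]\times[0,3/2]$ is invariant for every $d$. Indeed, $\dot\alpha_j>0$ on the face $\alpha_j=0$. On the faces $\alpha_1=2$ and $\alpha_2=3/2$, the respective values of $n^2\dot\alpha_j/d_j$ are
$$\alpha_2\Big(\tfrac54\alpha_2^2+\tfrac{23}{8}\alpha_2-\tfrac{31}{4}\Big)-1,\qquad \alpha_1\Big(\tfrac54\alpha_1^2-\tfrac{13}{32}\alpha_1-\tfrac{73}{16}\Big)-\tfrac{37}{32}.$$
Both are negative, since each convex quadratic is negative at both ends of its interval.

The quantity $|u|^2/n$ is the Rayleigh quotient of the entrywise positive matrix $M_0M_0^\top$ at $(1,\alpha_1,\alpha_2)$. By the Perron–Frobenius theorem, its only nonnegative critical point is a nondegenerate maximum $\alpha^*$. The trajectory, denoted $\alpha^0(t)$, therefore converges to $\alpha^*$. This equilibrium is linearly stable, is independent of $d$, and has $2\Phi=\mu_-$.

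In the box, $n<8$ and $|u|^2\le4n<36$. Hence $n\dot\alpha_1\ge k_1\cdot u-4\alpha_1\ge1-2\alpha_1$, and so
$$\dot\alpha_1^0\ge1/40\quad\text{whenever}\quad\alpha_1^0\le2/5. \tag{17}$$
In particular $\alpha_1^*>2/5$. We also have
$$g_2\wedge u=k_2\wedge u=\tfrac34\big(\alpha_1-\tfrac13\big), \tag{18}$$
which gives $|g_2|\ge|\alpha_1-1/3|/8$.

When $\alpha_1=0$, we have $g_2\cdot e_2=1/(4(1+\alpha_2^2))\ge1/13$. Since $|\dot\alpha_1|$ is bounded independently of $d$, there is $t_0>0$, independent of $d$, such that $g_2\cdot e_2\ge1/16$ on $[0,t_0]$.

**Step 2: the weak coefficient keeps its sign.** Let $0<\sigma\le\delta$, and let $\tau\le\infty$ be the first time at which $|\beta|=\delta$. The functions $g_j$, $\mathbf r_1$, and $\Phi$ are smooth and invariant under $(\beta,\sigma)\mapsto(-\beta,-\sigma)$. Before $\tau$, the equation for $\alpha$ is therefore an $O(\delta^2)$ perturbation of the equation in Step 1.

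Apply Gronwall's inequality on a finite interval, followed by a quadratic Lyapunov function at $\alpha^*$. This gives $|\alpha-\alpha^0|\le C_d\delta^2$ on $[0,\tau)$. For large $d$ and small $\delta$, we obtain, before $\tau$,
$$g_2\cdot e_2\ge\tfrac1{20}\quad(t\le t_0),\qquad |g_2|\ge\tfrac18\big|\alpha_1^0-\tfrac13\big|-d^{-1/2}. \tag{19}$$

By equation 15, $\xi=\beta/\sigma$ satisfies exactly
$$\dot\xi_j=d_j\,g_j\cdot(e_2+\xi_1g_1+\xi_2g_2),\qquad \xi(0)=0 .$$
It grows at most exponentially, uniformly in $\sigma$. Thus $\tau\to\infty$ as $\sigma\to0$, and we may assume $\tau>t_0$.

While $t\le t_0$, $|\xi_1|\le1/160$, and $\xi_2\ge0$, we have
$$\dot\xi_2\ge d(1+\xi_2)/400,\qquad |\dot\xi_1|\le4(1+\xi_2).$$
Hence $|\xi_1|\le1600\,\xi_2/d$. For large $d$, the coordinate $\xi_2$ reaches $2\sqrt d$ before any of these three conditions fails. At that time
$$\psi=\sqrt{d(1+\xi_1^2)}\,/\,\xi_2$$
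is less than one.

Put $\phi=\sqrt d\,|g_2|$. Using $|e_2+\xi_1g_1|\le3\sqrt{1+\xi_1^2}$, we find, as long as $\xi_2>0$,
$$\dot\xi_2/\xi_2\ge\phi^2-3\phi\psi,\qquad \dot\psi\le6\psi+2\phi+3\phi\psi^2-\phi^2\psi. \tag{20}$$
For $1\le\psi\le2$, this gives $\dot\psi\le12+14\phi-\phi^2$. The right side is at most $61$, and it is negative for $\phi\ge15$.

By equation 19, $\phi<15$ requires $|\alpha_1^0-1/3|<128/\sqrt d$. By equation 17, these times have total length $O(d^{-1/2})$. For large $d$, therefore, $\psi$ stays below $2$ and $\xi_2$ stays positive until $\tau$.

If $\tau$ were infinite, then eventually $\phi\ge15$, and equation 20 would force $\xi_2$ to grow exponentially. Thus $\tau$ is finite, and at $\tau$,
$$|\beta|=\delta,\qquad \beta_2>0,\qquad |\beta_1|\le2\beta_2/\sqrt d. \tag{21}$$

**Step 3: exit with negative determinant.** Let $\sigma\to0$ along a sequence for which $Z(\tau)$ converges. The limit $(\alpha,\beta)$ satisfies equation 21 and $|\alpha-\alpha^*|\le C_d\delta^2$. Mark values at $(\alpha^*,0)$ with a star, and set $q=\beta_1g_1^*+\beta_2g_2^*$.

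Equation 18 gives $\mathbf r_1^*\wedge k_2<0$. Since $\mathbf r_1^*$ is independent of $d$, equation 21 gives, for large $d$,
$$\mathbf r_1^*\wedge q=\beta_1\,\mathbf r_1^*\wedge k_1+\beta_2\,\mathbf r_1^*\wedge k_2\le-c\delta .$$
In particular $|q|\ge c'\delta$.

We have $\partial\Phi/\partial\beta_j=-g_j\cdot\mathbf r_2$. Taylor expansion at $\sigma=0$, using evenness in $\beta$, gives
$$\mathbf r_1\wedge\mathbf r_2=\mathbf r_1^*\wedge q+O_d(\delta^3),\qquad 2\Phi=\mu_--|q|^2+O_d(\delta^4).$$
For small $\delta$, both strict inequalities in equation 16 hold at the limit. By continuity they hold at $Z(\tau)$ for some $\sigma>0$. □

*Proof of Proposition 10.* We use a Tikhonov-type reduction, with direct estimates. Constants depend only on the reversing pair and $G$. Let $t_1$ be $G$-controlled. Let $\tau>0$ be a time given by Definition 8, and put $t_2=t_1+\tau/\theta$.

By descent and Lemma 6, $\Gamma$ is bounded, $X=X_\star+O(\sqrt\delta)$, and $\dot\Theta=O(\theta)$ after $t_1$. Also $\|\Theta(t_1)\|^2\le G\delta$. Thus $\Theta$ and $S$ are bounded on $[t_1,t_2]$. Since $\theta\le\delta$, Lemma 12 gives
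$$V(t_2)/\nu\le Ge^{-c\tau/\theta}+C\nu=O(\delta).$$

Set $\hat R=\Lambda^2P^\top\Gamma$ and $\hat Z_y=\Lambda^2P^\top\Theta_yP$. Put $K_{\mathtt x}^\circ=K^\circ$ and $K_y^\circ=0$ for $y\ne\mathtt x$. Extend the formula for $\mathcal R$ to the vertical stacks of the $\hat Z_y$ and the $K_y^\circ$, and let $D=\hat R-\mathcal R(\hat Z)Q^\top$. Replacing $X$ by $X_\star$ in equation 3 gives
$$\dot{\hat R}=-\gamma\Lambda^4\big[(I+\hat Z^\top\hat Z)D+O(\sqrt\delta)\big],$$
$$\dot{\hat Z}_y=\theta\Lambda^4\big[(K_y^\circ Q^\top-\hat Z_y\hat R)\hat R^\top+O(\sqrt\delta)\big].$$
Because $\theta\le\delta\gamma$,
$$\tfrac12\frac{d}{dt}\|\Lambda^{-2}D\|^2\le-\gamma\|D\|^2+C\gamma\sqrt\delta\,\|D\| .$$
Hence $\|D\|\le C(e^{-c\gamma(t-t_1)}+\sqrt\delta)$. Both $\|D(t_2)\|$ and $\theta\int_{t_1}^{t_2}\|D\|\,dt$ are therefore $O(\sqrt\delta)$.

Apply Gronwall's inequality in the time $\theta(t-t_1)$. At $t_2$ it gives $\hat Z_{\mathtt x}=Z(\tau)+O(\sqrt\delta)$, and $\hat Z_y=O(\sqrt\delta)$ for the other letters. Consequently
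$$\bar R(t_2)=\mathcal R(Z(\tau))+O(\sqrt\delta),\qquad J(t_2)/\nu=\Phi(Z(\tau))+O(\sqrt\delta).$$
For small $\delta$, Proposition 7 applies. For all $t\ge t_2$, we obtain $\det\bar R<0$ and $2J/\nu<\sigma_{r-1}^2$.

The segment from $\Sigma$ to a matrix of nonpositive determinant contains a singular matrix. By the Eckart–Young theorem, the unique singular matrix nearest to $\Sigma$ is $\Sigma-\sigma_re_re_r^\top$. It is therefore also the unique nearest matrix of nonpositive determinant. Thus
$$2J/\nu\ge\|\bar E\|^2\ge\sigma_r^2 ,$$
and Proposition 7 forces $2J/\nu\to\sigma_r^2$. Every other contribution to $J$ tends to zero. This proves the limits of $V$, $E_y$, and $R$.

Equation 13 now gives $Z_{\mathtt x}\bar R\to K^\circ$. Multiplying by the adjugate of $\bar R$ proves the limit in equation 8. That limit is nonzero because
$$\sigma_r^2\le2\Phi(Z(\tau))<\lambda_{\min}(\Sigma^2+K^{\circ\top}K^\circ)\le\sigma_r^2+\|K^\circ e_r\|^2 .$$
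Hence $\|Z_{\mathtt x}\|\to\infty$. By Lemma 6, $P^\top X\Theta_{\mathtt x}XP=Z_{\mathtt x}P^\top XP+O(1)$, so this matrix also diverges. Since $W$ is bounded, $\|A_{\mathtt x}\|\to\infty$. □

## C Proofs for the Feedback Threshold and the Fully Coupled Extension

*Proof of Theorem 2.* Take $\sigma$ and $L$ from Proposition 9, and set
$$G=3+\|\Sigma^\circ\|^2+\|K^\circ\|^2+\|\Lambda^{-2}\Sigma^\circ\|^2 .$$
Take $\delta$ from Proposition 10, and put $h=\delta^{-1/2}$. Normalize with $s=h\sqrt\varepsilon$, taking $P$ and $Q$ to be the first four coordinate vectors. Then $\nu=\delta$, $\bar H=\Sigma^\circ$, and $\bar K_{\mathtt x}=K^\circ$. As $\varepsilon\to0$, the quantities $\gamma$, $\theta/\gamma$, $\nu s$, and $K_y$ for $y\ne\mathtt x$ all tend to zero.

Lemma 5 supplies a fixed $T$ such that $V(T)\le\nu$ for small $\varepsilon$. Equation 9 gives
$$\|\Gamma(T)\|^2+(\gamma/\theta)\|\Theta(T)\|^2=O(\gamma).$$
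Thus $2U(T)\to\|\Sigma^\circ\|^2+\|K^\circ\|^2$ uniformly on $\mathcal I$, and $T$ is $G$-controlled. For the start with exact state and decoder, time zero is $G$-controlled. Proposition 10 proves every assertion except the limit of the score.

In normalized variables,
$$\mathsf s_{\mathtt{xb}}=\frac s\varepsilon\,e_1^\top X\Theta_{\mathtt x}R_{\mathtt b}e_3,\qquad R_{\mathtt b}e_3\to K_{\mathtt b}e_3=\sigma\sqrt\varepsilon\,e_4 .$$
The matrix $\Theta_{\mathtt x}\Pi$ is bounded, and $K^\circ_{14}=1$. Equation 8 therefore gives
$$(\det\bar R)\,\mathsf s_{\mathtt{xb}}\to\frac s\varepsilon\,L\sigma\sqrt\varepsilon=hL\sigma>0 .$$
Since $\det\bar R$ tends to zero from below, $\mathsf s_{\mathtt{xb}}\to-\infty$. □

*Proof of Theorem 3.* Normalize with $s$ equal to the original $\sigma_r$. We must prove convergence for all sufficiently small $\nu$, uniformly over the class. Equation 6 holds with a uniform $\rho$, and $\varepsilon+\|K\|^2\le C\nu$. Lemma 5 gives a fixed $T$ with $V(T)\le v_0/2$.

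Set $\ell=\nu^{-1/7}$. For $t\le\ell^2/\gamma$, equation 9 gives
$$\|\Gamma\|^2\le C\ell^2,\qquad \|\Theta\|^2\le\rho(\gamma/\theta)\|\Theta\|^2\le C\nu\ell^2 .$$
While $V\le v_0$, we thus have $\|S\|\le C\ell^2$ and $\dot V\le-cV+C\nu^2\ell^4$. It follows that $V\le v_0$ on $[T,\ell^2/\gamma]$. Since $\gamma\le\rho$, it also follows that $V\le C\nu^2\ell^4$ on $[\ell/\gamma,\ell^2/\gamma]$.

The function $U$ is convex in $\Gamma$. On the last interval this gives
$$\frac{d}{dt}\|\Gamma-\Gamma_\star\|^2\le2\gamma\big[U(W,\Gamma_\star,\Theta)-U\big],$$
where
$$U(W,\Gamma_\star,\Theta)\le C(V+\|\Theta\|^2+\|K\|^2)\le C\nu\ell^2 .$$
At the left endpoint, $\|\Gamma-\Gamma_\star\|^2\le C\ell$. Integration yields a time $t_1$ in the interval with
$$J(t_1)/\nu\le C(\ell^{-1}+\nu\ell^4)\le C\nu^{1/7}.$$

This time is $G$-controlled with $G=C\ell^2$, and $\nu G^3\le C\nu^{1/7}$. Since $\mu\ge\sigma_r^2=1$, Proposition 7 applies for small $\nu$, with $2J/\nu\le1/4$. The limiting subset of singular values must be empty, so $J\to0$.

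After $t_1$, the least singular value of $\bar R$ is at least $1/2$. Equation 13 then bounds each $Z_y$, and Lemma 6 with equation 12 bounds $\Theta$. The whole trajectory is bounded.

After a constant rescaling of its blocks, equation 3 is the gradient flow of a polynomial. A bounded gradient trajectory of a real analytic function converges, by Łojasiewicz's theorem (see Absil et al., 2005). The limit has $J=0$ and thus belongs to $\mathcal E_0$. □

*Proof of Corollary 4.* The entries of $f_\varepsilon$ are at most $hL$. Its base block has condition number $L/\sigma$ and least positive singular value $h\sigma\sqrt\varepsilon$. Take $C=(h\sigma)^{-2}$ and apply Theorem 2. For the last assertion, a probability law concentrated on $\{\det W\ne0\}$ gives mass arbitrarily close to one to a compact subset of that set. □

*Proof of Theorem 11.* Take the reversing pair of equation 2 and put $k_0=2\sqrt\varepsilon$. We first show that $(1\oplus\Sigma^\circ,\ k_0\oplus K^\circ)$ is reversing. Its reduced flow is block diagonal, and the added coordinate satisfies
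$$\dot z=(1-\lambda)^2\frac{(k_0-z)(1+k_0z)}{(1+z^2)^2},\qquad z(0)=0 .$$
Thus $z$ increases to $k_0$. Its decoder entry stays positive and its loss tends to zero. The minimum in Definition 8 is unchanged, so both inequalities hold at a sufficiently late time.

Choose $G=8+\|\Sigma^\circ\|^2+\|K^\circ\|^2$, take $\delta$ from Proposition 10, and set $s=\sqrt{\varepsilon/\delta}$. On coordinates $0,\dots,4$ and letters $\mathtt x,\mathtt y_1,\dots,\mathtt y_4$, define
$$M_{\mathtt x}=2\oplus\varepsilon^{-1/2}(\Sigma^\circ)^{-1/2}K^\circ(\Sigma^\circ)^{-1/2},\qquad M_{\mathtt y_i}=2^{-k}\sqrt{\Sigma^\circ_{ii}}\,(e_0e_i^\top+e_ie_0^\top).$$
Let $f(y_1\cdots y_n)=s\,e_0^\top M_{y_1}\cdots M_{y_n}e_0$. Use the prefixes $\varnothing,\mathtt x^k\mathtt y_i$ and the suffixes $\varnothing,\mathtt y_i\mathtt x^k$. In the original coordinates,
$$H=s(1\oplus\Sigma^\circ),\qquad H_{\mathtt x}=s\varepsilon^{-1/2}(k_0\oplus K^\circ),\qquad H_{\mathtt y_i}=O(2^{-k}s).$$
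This is a rank-five target with $\nu=\delta$. Fix $k$ so large that $\sum_i\|K_{\mathtt y_i}\|^2\le\delta$.

When $\gamma=\theta=0$, the auxiliary variables remain zero and $W$ follows the autonomous state flow. By equation 10, it reaches $V<\nu/2$ at a time $T$ that is uniform over $\mathcal W$. Continuous dependence gives $J(T)/\nu\le G-1$ for small $\gamma$ and $\theta$. Equation 5 gives
$$\|\Gamma(T)\|^2+(\gamma/\theta)\|\Theta(T)\|^2\le C\gamma T .$$
For sufficiently small $c$, the time $T$ is thus $G$-controlled, with $\gamma\le1$ and $\theta\le\delta\gamma$. Proposition 10 completes the proof. □
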